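# Near-Optimal Diagonal-Plus-Low-Rank Preconditioners in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad relies on the $p\times p$ matrix $G=\sum_t g_tg_t^\top$, which is usually too large to store. Its cheap substitutes keep either a diagonal matrix, or a low-rank matrix plus a multiple of the identity. We show that the best combination of the two can be found in one pass, up to polylogarithmic factors. Suppose that $G\preceq D+L$ for an unknown diagonal $D$ and an unknown $L$ of rank $k$. Using $\tilde O(pk)$ real numbers of memory, our randomized algorithm finds $G\preceq \hat D+\hat L$, where $\hat L$ has rank $\tilde O(k)$ and $\operatorname{tr}\hat D=\tilde O(\operatorname{tr}D)$ up to a prescribed additive tolerance. The stream may be arbitrary, but it must be independent of the algorithm's randomness. The trace may be replaced by any $\ell_r$ norm of the diagonal, $1\le r\le\infty$. Consequently, for each $2\le q\le\infty$, one pass approximates a least-squares objective on the $\ell_q$ ball with small relative error, plus an additive error within polylogarithmic factors of the rank-$k$ Kolmogorov width. The method extends to any dictionary of $N$ positive semidefinite matrices with memory $\tilde O(pk+pN/k)$.

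## 1 Introduction

Adaptive gradient methods [2] shape their steps using the sum $G$ of past gradient outer products. Krummenacher et al. [1] distinguish two regimes in which a cheap substitute for $G$ works. Sparse data favour a diagonal matrix, while dense data of low effective rank favour a low-rank one. For the second regime they introduce Ada-LR and RadaGrad, which use random projections.

Data can have both kinds of structure, and then neither substitute is adequate. One would like to choose the diagonal and the low-rank part jointly. This is difficult in a stream. The right diagonal is generally far from the diagonal of $G$. It depends on which directions the low-rank part removes, and on correlations spread across the whole sequence.

We show that polylogarithmically many random projections, each of size $\tilde O(k)$, suffice to compete with the best joint choice in hindsight. The guarantee holds in the semidefinite order, at all times, for any stream fixed in advance. Section 2 identifies the benchmark with a Kolmogorov width. Section 3 gives the main theorem and the algorithm. Its main idea is that a preconditioner which is good only on average can be upgraded, by a cascade of causal filters, to one which is good in every direction. Section 4 derives consequences for least squares and online prediction.

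### 1.1 Related work

Ada-LR [1] stores $G$ and has approximation error $\sqrt{1+7p/\tau}\,\lambda_{k+1}(G)$ at projection size $\tau$. RadaGrad uses $O(p\tau)$ memory, but [1] gives no guarantee for it. Frequent Directions [3] maintains $\hat G\preceq G\preceq\hat G+\rho I$ with $\rho\le\sum_{j>k}\lambda_j(G)/(\tau-k)$. It underlies the sketched AdaGrad methods of [4, 5]. All of these bounds measure the error by a multiple of the identity.

The closest streaming result is due to Price and Xun [6]. They recover the top eigenvector of an arbitrary stream in nearly linear memory when $\lambda_1/\lambda_2$ is at least polylogarithmic; see also [7]. They leave general rank open, and show that mergeable sketches require a polynomial ratio. Our case with the single atom $I$ gives a guarantee at every rank, with larger logarithmic factors. Our main concern is the case in which the reference metric must itself be learned from the stream.

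Jambulapati et al. [8] compute preconditioners from a matrix dictionary using repeated access to the matrix. Fernandez et al. [9] estimate diagonal and low-rank components from matrix-vector products. We know of no earlier one-pass polylogarithmic approximation of the least-trace diagonal-plus-low-rank majorant in $p^{2-\Omega(1)}$ memory.

**Tools.** We use the energy inequality of the least-mean-squares filter [10], multiplicative updates from online covering [11], a chain of successively finer spectral approximations as in [12], and online row sampling [13]. The dyadic decompositions follow the Rademacher–Menshov argument, which also appears in [6].

### 1.2 Problem setting

Vectors $g_1,\dots,g_T\in\mathbb R^p$ with $\|g_t\|\le1$ arrive one at a time. They are fixed before the algorithm draws its random numbers. Let $A$ have rows $g_t^\top$, and put $G_t=\sum_{s\le t}g_sg_s^\top$.

A *dictionary* is a read-only list of positive semidefinite atoms $M_1,\dots,M_N$ with $\sum_jM_j\succeq I$. Write $\Phi(x)=\sum_jx_jM_j$. For a fixed $r\in[1,\infty]$, our benchmark is

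$$\Delta_k(G)=\min\{\|x\|_r:\ x\ge0,\ G\preceq\Phi(x)+L,\ L\succeq0,\ \operatorname{rank}L\le k\}.$$

The *coordinate dictionary* $M_j=e_je_j^\top$ gives diagonal matrices, and $r=1$ then measures the trace. The single atom $I$ gives $\Delta_k=\lambda_{k+1}$.

Fix $1\le k\le p$, a tolerance $\mu\in(0,1/2]$ and a failure probability $\gamma\in(0,1/2]$. Put

$$\ell=\lceil\log_2(8TNp/(\mu\gamma))\rceil .$$

The notation $\tilde O$ hides powers of $\ell$, and $C$ denotes absolute constants. Memory counts real numbers, and arithmetic is exact. We write $\|u\|_H^2=u^\top Hu$ and $\langle U,Y\rangle=\operatorname{tr}U^\top Y$.

## 2 Structured majorants in high dimensions

Let $r^*$ be the exponent conjugate to $r$. The dictionary defines a norm

$$\|u\|_K^2=\big\|(u^\top M_ju)_j\big\|_{r^*}=\max_{x\ge0,\ \|x\|_r\le1}u^\top\Phi(x)u$$

with unit ball $K$. For the coordinate dictionary this is the $\ell_q$ norm with $q=2r^*\in[2,\infty]$. The least uniform error of a rank-$k$ model of the data is the Kolmogorov width

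$$d_k=\min_{\operatorname{rank}A'\le k}\ \max_{u\in K}\|(A-A')u\|.$$

The standard rounding argument of [14] relates the two quantities.

**Proposition 1.** *We have $d_k^2\le\Delta_k(G_T)\le4\ln(2N)\,d_k^2$. Moreover, if $A^\top A\preceq\Phi(x)+L$ with $x\ge0$ and $L\succeq0$ of rank at most $k$, then some orthogonal projector $Q$ of rank at most $k$ satisfies $A^\top(I-Q)A\preceq\Phi(x)$.*

For illustration, take the coordinate dictionary, $r=1$ and $p=sh^2$. Start with a block-diagonal matrix that has $s$ all-ones blocks of size $h$ and is the identity elsewhere. Add the $p\times p$ all-ones matrix to obtain $G$. Then:

- every diagonal majorant has trace at least $\mathbf 1^\top G\mathbf 1\ge p^2$;
- every majorant $\rho I+L$ with $\operatorname{rank}L<s$ has $\operatorname{tr}(\rho I)\ge ph=p\sqrt{p/s}$;
- $\Delta_1(G)\le2p$.

The joint choice is thus polynomially better than either separate one. The diagonal of $G$ is constant, so rescaling by it does not help.

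## 3 Approximating the best majorant using random projections

**Theorem 2.** *In the setting of Section 1.2, a one-pass algorithm maintains a coordinatewise nondecreasing $x_t\ge0$ and a nondecreasing $S_t\succeq0$ of rank at most $C\ell^{12}k$. With probability at least $1-\gamma$, for all $t\le T$,*

$$G_t\preceq\Phi(x_t)+S_t,\qquad \|x_t\|_r\le C\ell^7\big(\Delta_k(G_t)+\mu\big),\qquad S_t\preceq C\ell^3G_t+\Phi(x_t).$$

*Its memory is*

*(a) $\tilde O(pkb+N)$ if the atoms are block diagonal for a common partition into blocks of size at most $b$;*

*(b) $\tilde O(pk+pN/k)$ for an arbitrary dictionary.*

*For the coordinate dictionary it uses $\tilde O(pk)$ memory and $\tilde O((T+p)pk^2)$ operations in total.*

The third inequality prevents the low-rank part from being excessively large. It also shows that $\hat G_t=\Phi(x_t)+S_t$ satisfies $\Delta_k(\hat G_t)\le C\ell^7(\Delta_k(G_t)+\mu)$. The rank can therefore be reduced to $k$ without revisiting the data, although we make no efficiency claim for that reduction.

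The algorithm consists of *stages*, each made of *layers*. All of them run during the same pass. In each round they are evaluated in order, and no component reads the output of a later one. We describe a run with a guess $\Delta$ of the optimal cost. Appendix B removes the guess. The parameters are

$$R=16\ell,\qquad \Lambda=128R\ell^4,\qquad B=8\Lambda\ell\Delta,\qquad n_0=1152R^2\ell^5k.$$

### 3.1 A causal filter

Let $H_1\preceq H_2\preceq\cdots$ be positive definite. Given a scalar signal $w$, set $\theta_0=0$ and

$$e_t=\frac{w_t-g_t^\top H_t^{-1}\theta_{t-1}}{1+g_t^\top H_t^{-1}g_t},\qquad \theta_t=\theta_{t-1}+g_te_t,\qquad (Fw)_t=w_t-e_t. \tag{1}$$

This defines a lower-triangular $T\times T$ matrix $F$, which can be applied online with one vector of memory. The part $w-Fw$ that the filter removes is always controlled by $H_t$ (Lemma 5). Our task is to choose $H_t$ so that little passes through.

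A *dyadic interval* is a set of integers of the form $(i2^a,(i+1)2^a]$. For an interval $J$, let $A_J$ be $A$ with the rows outside $J$ set to zero. For any sequence $(H_t)$, write $H_J=H_{\max J}$. Define

$$\mathcal V(H;W)=\sum_{J\ \mathrm{dyadic}}\|H_J^{-1/2}A_J^\top W\|_F^2 .$$

If $G_t\preceq RH_t$ for all $t$, then $\|FW\|_F^2\le R\ell^3\,\mathcal V(H;W)$ (Lemma 6). The right side is a sum of traces, so random projections can estimate it.

### 3.2 A layer: learning the filter

A layer receives a nondecreasing majorant $P_t\succeq G_t$ and a product $W$ of earlier filters with $\|W\|_F^2\le n$. It aims to produce a filter with $\|FW\|_F^2\le n/2$.

The layer has its own projection $\Pi\in\mathbb R^{T\times m}$ with independent $\mathcal N(0,1/m)$ entries, drawn one row at a time. It computes $W\Pi$ using its own copies of the earlier filters. Appendix A specifies $m$.

**Algorithm 1** Layer

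1. Set $\varphi=n/(8R\ell^3)$, $\mathcal E=0$ and $v_j=1/N$. At all times, $x_j=Bv_j^{1/r}$ and $H=P_t/R+\Phi(x)$.
2. In round $t$, for each dyadic $J$ ending at $t$, set $Y=A_J^\top W\Pi$ and $\omega=1$. While $\omega>0$:
   - Compute $U=H^{-1}Y$ and $\sigma_j=\langle U,M_jU\rangle$.
   - Take the largest $\alpha\le\omega$ such that $\mathcal E+\alpha\langle U,Y\rangle\le\varphi$ and $\alpha x_j\sigma_j\le\varphi v_j$ for all $j$.
   - Add $\alpha x_j\sigma_j/\varphi$ to each $v_j$, add $\alpha\langle U,Y\rangle$ to $\mathcal E$, and subtract $\alpha$ from $\omega$.
   - If $\mathcal E=\varphi$, abort.
3. At the end of round $t$, publish the current $x$ and $H$. The published matrices define $F$ by (1).

Since $\sum_jx_j\sigma_j\le\langle U,HU\rangle=\langle U,Y\rangle$, we always have

$$\textstyle\sum_jv_j\le2,\qquad \|x\|_r\le2B. \tag{2}$$

### 3.3 A stage: halving the previous majorant

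**Algorithm 2** Stage, with input $(P_t)$

1. Start with $W=I$ and $n=T$. While $n>n_0$, append a layer, replace $W$ by $FW$, and halve $n$. There are at most $\ell$ layers. Let $z_t$ be twice the sum of their published vectors $x$.
2. Draw a fresh Gaussian projection $\Pi$ with $Cn_0$ columns, normalized as above, and put $E=W\Pi$.
3. When a dyadic interval $J$ ends, keep each column $\xi$ of $\sqrt{2\ell}\,A_J^\top E$ independently with probability $\pi_\xi=\min\{1,C\ell\,\xi^\top P_J^{-1}\xi\}$. Abort if more than $\tau_0=C'\ell^3n_0$ columns have been kept, where $C'$ is a larger constant.
4. Let $\Sigma_t=2\sum\xi\xi^\top/\pi_\xi$, summed over the columns kept so far. Output

$$P_t'=\tfrac12P_t+\Phi(z_t)+\Sigma_t.$$

A run chains $3\ell$ stages, starting from $P_t^{(0)}=\Phi(T\mathbf 1)\succeq G_t$. With superscripts denoting stages, it outputs

$$x_t=(3/4)^{3\ell}\,T\mathbf 1+\sum_{i=1}^{3\ell}(3/4)^{3\ell-i}z_t^{(i)},\qquad S_t=\sum_{i=1}^{3\ell}2^{-(3\ell-i)}\Sigma_t^{(i)}. \tag{3}$$

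The run aborts when any of its components does.

## 4 Consequences for optimization

### 4.1 Least squares in the original coordinates

**Corollary 3.** *Suppose each $g_t$ arrives with a label $y_t$, also fixed in advance, and let $0<\varepsilon\le1/2$. With $\tilde O(pk/\varepsilon^2)$ memory in addition to that of Theorem 2, one pass produces $\hat A$ and $\hat y$ such that, with probability at least $1-2\gamma$, for every $u\in\mathbb R^p$,*

$$\Big|\,\|\hat Au-\hat y\|-\|Au-y\|\,\Big|\le\varepsilon\|Au-y\|+C\ell^4(d_k+\sqrt\mu)\|u\|_K .$$

Minimizing the sketched objective over any compact subset of $K$ gives a residual of at most $1+4\varepsilon$ times the optimum, plus $C\ell^4(d_k+\sqrt\mu)$. For an $\ell_q$ ball with $q\ge2$, including the box, the total memory is $\tilde O(pk/\varepsilon^2)$.

### 4.2 Online prediction

The matrices $\hat G_t=\Phi(x_t)+S_t$ are nondecreasing, so they can serve directly in a proximal term. Consider the losses $f_t(\beta)=\phi_t(g_t^\top\beta)$ discussed in [1, Section 2]. Here the $g_t$ are features fixed in advance. The functions $\phi_t$ are convex and 1-Lipschitz, and may be chosen adaptively.

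**Corollary 4.** *On the event of Theorem 2, dual averaging from $\beta_1=0$ with step size $\eta$ and proximal matrix $(I+\hat G_t)^{1/2}$ has regret against every $u$ at most*

$$\eta\operatorname{tr}G_T^{1/2}+\frac{\|u\|}{2\eta}\Big(\|u\|+C\ell^{3/2}\|Au\|+C\ell^4(d_k+\sqrt\mu)\|u\|_K\Big).$$

With the exact matrix $G_t$, the same analysis has $\|u\|+\|Au\|$ inside the parentheses.

Gradients of general models depend on the preconditioner, so Theorem 2 does not apply to them directly. It does apply if the preconditioner is refreshed only at a few predetermined times. As in [15], keep one independent copy per refresh and read it only then. The stream up to that time is independent of that copy. Memory and failure probability grow by the number of refreshes.

## 5 Discussion

On streams fixed in advance, one pass and $\tilde O(pk)$ memory suffice to compete with the best diagonal-plus-rank-$k$ majorant. The result is theoretical. The powers of $\ell$ are large, and we have neither run experiments nor analysed rounding errors.

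Three questions remain open here. The first is whether nearly linear memory suffices for general dictionaries. The second is whether the result extends to Kronecker-factored preconditioners. The third is whether it survives when gradients react to the preconditioner in every round.

# Supplementary Information

## A Computational Complexity

By construction, the input of every stage is nondecreasing and has the form

$$P_t=\Phi(x)+S,\qquad x\ge8^{-\ell}T\mathbf 1,\qquad S\succeq0,\qquad\operatorname{rank}S\le\tau:=3\ell\tau_0=O(\ell^{11}k). \tag{4}$$

In case (a) of Theorem 2, layers use $m=C\t(b+\ell)$ columns with $t$ replaced by the rank bound, that is, $m=C\tau(b+\ell)$. In case (b) they use $m=\lceil C\ell(1+N/k)\rceil$.

There are $O(\ell^3)$ layers over all stages and guesses. Each stores $N$ weights, at most $\ell$ filter states of size $p\times m$, and at most $\ell$ open dyadic sums of that size. Steps 2–4 of the stages need $\tilde O(pk)$ further numbers. Linear systems can be solved within this memory by conjugate gradients, using the read-only atoms. This gives both memory bounds.

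Each iteration of Algorithm 1 finishes an interval, doubles some $v_j$, or aborts. A layer therefore performs $O(T+N\ell)$ iterations. For the coordinate dictionary, the Woodbury identity implements each iteration, and each round of filtering and sampling, in $\tilde O(pk^2)$ operations. This gives the time bound.

## B Removing the guess

Use independent runs with $\Delta=2^i\mu$ for $i=0,\dots,\ell$. The largest guess is at least $TN\ge\Delta_k(G_T)$.

After round $t$, let $i_t$ be the least index whose run has not aborted. Output the sum of that run's current pair $(x,S)$ and the last pairs output before aborting by all runs of smaller index. A run that aborted in the first round contributes zero. This sum is nondecreasing in $t$. If all runs abort, the algorithm fails.

## C Analysis

### C.1 Proof of the main theorem

Fix $T'\le T$ and discard all later rounds. The algorithm's parameters are unchanged. In Lemmas 5–9, signals have length $T'$, times range over $[1,T']$, and $\mathcal V$ sums over dyadic intervals contained in $[1,T']$. Write $A_t=A_{[1,t]}$.

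Call the input of a stage *valid* if $G_t\preceq P_t$ for all $t$. "With high probability" means with failure probability $O(e^{-10\ell})$, conditionally on the randomness of all earlier components. Under this conditioning, a component's inputs $P$ and $W$ are fixed and its own projection is still Gaussian.

Each time lies in at most $\ell$ dyadic intervals, and each prefix is a disjoint union of at most $\ell$ of them. Since $A_J^\top W$ involves only the rows of $W$ in $J$,

$$A_J^\top A_J\preceq cH_J\ \text{ for all }J\quad\Longrightarrow\quad\mathcal V(H;W)\le c\ell\|W\|_F^2. \tag{5}$$

**Lemma 5** (Energy). *The filter (1) satisfies $\|F\|\le1$ and $\|I-F\|\le1$. If $W$ is a product of filters built from $(H_t^1),\dots,(H_t^a)$, then for every $t$,*

$$A_t^\top(I-W)(I-W)^\top A_t\preceq\sum_{i=1}^aH_t^i .$$

**Lemma 6** (Transmission). *If $G_t\preceq RH_t$ for all $t$, then $\|FW\|_F^2\le R\ell^3\,\mathcal V(H;W)$ for every $W$.*

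**Lemma 7** (Sparse factors). *Let $D\succ0$ be block diagonal, and let $S\succeq0$ have rank at most $\tau$. Then $(D+S)^{-1}$ is a sum of matrices $cc^\top$, with each $c$ supported on at most $\tau+1$ blocks.*

**Lemma 8** (Layer). *Suppose $P$ is valid, $\|W\|\le1$, $\|W\|_F^2\le n$ and $n>n_0$. With high probability, both of the following hold.*

*(I) If the layer does not abort, then $\|FW\|_F^2\le n/2$.*

*(II) If $\Delta\ge\Delta_k(G_{T'})$, the layer does not abort.*

**Lemma 9** (Stage). *Suppose $P$ is valid. With high probability, the stage does not abort if $\Delta\ge\Delta_k(G_{T'})$, and whenever it does not abort,*

$$G_t\preceq P_t'\preceq\tfrac34P_t+\Phi(z_t)+9\ell^2G_t\qquad\text{for all }t.$$

*Proof of Theorem 2.* Apply Lemma 9 to successive stages, for each guess and each $T'$. The total failure probability is $O(T\ell^2e^{-10\ell})$, which is at most $\gamma$ when the constants in the projection and sample sizes are large enough.

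Consider a run that has not aborted by time $t$. Unrolling the definition of $P'$ and the upper bound in Lemma 9, its output (3) satisfies

$$G_t\preceq P_t^{(3\ell)}\preceq\Phi(x_t)+S_t,\qquad S_t\preceq P_t^{(3\ell)}\preceq\Phi(x_t)+36\ell^2G_t .$$

By (2), $\|z_t^{(i)}\|_r\le4\ell B$. Hence

$$\|x_t\|_r\le(3/4)^{3\ell}TN+16\ell B\le\mu+C\ell^7\Delta.$$

Now combine the runs as in Appendix B. No run with $\Delta\ge\Delta_k(G_t)$ has aborted by time $t$, so $2^{i_t}\mu\le2(\Delta_k(G_t)+\mu)$. The cost bounds of the included runs sum geometrically. Their ranks, and the coefficients $36\ell^2$, are summed at most $\ell+1$ times. This proves the three inequalities and the rank bound. Appendix A gives the resource bounds. □

### C.2 Proofs of supporting results

*Proof of Lemma 5.* Put $\hat w=Fw$. Equation (1) gives $\hat w_t=g_t^\top H_t^{-1}\theta_t$. Therefore

$$2e_t\hat w_t=2(\theta_t-\theta_{t-1})^\top H_t^{-1}\theta_t\ge\|\theta_t\|_{H_t^{-1}}^2-\|\theta_{t-1}\|_{H_t^{-1}}^2 .$$

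Sum over time, using $H_t^{-1}\preceq H_{t-1}^{-1}$, $w=e+\hat w$ and $\theta_t=A_t^\top e$. We obtain

$$\sum_{s\le t}w_s^2\ \ge\ \sum_{s\le t}\hat w_s^2+\sum_{s\le t}e_s^2+\|A_t^\top e\|_{H_t^{-1}}^2. \tag{6}$$

This proves both contraction bounds.

Now pass $w$ through the $a$ filters, and let $e^i$ be the part removed by filter $i$. Then $(I-W)w=\sum_ie^i$. Telescoping (6) across the filters gives $\sum_i\|A_t^\top e^i\|^2_{(H_t^i)^{-1}}\le\|w\|^2$. By Cauchy–Schwarz,

$$u^\top A_t^\top(I-W)w\le\|w\|\Big(\sum_i\|u\|^2_{H_t^i}\Big)^{1/2}.$$

Maximizing over unit $w$ finishes the proof. □

*Proof of Lemma 6.* We first show that for every vector $y$ and time $t_0$,

$$\sum_{t\ge t_0}(g_t^\top H_t^{-1}y)^2\le R\ell^2\,y^\top H_{t_0}^{-1}y. \tag{7}$$

For this step only, extend the horizon to a power of two $\bar T$, with $g_t=0$ and $H_t=H_{T'}$ for $t>T'$. Put $u_t=H_t^{-1}y$ and $f_t=y^\top u_t$, with $u_{\bar T+1}=0$. The sequence $f_t$ is nonincreasing. For $a\le a'$,

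$$\|u_a-u_{a'}\|_{H_a}^2=f_a-2f_{a'}+u_{a'}^\top H_au_{a'}\le f_a-f_{a'}.$$

The suffix $[t,\bar T]$ splits into at most $\ell$ dyadic intervals $[a,a')$, each with $a\ge t$. The vector $u_t$ is the sum of the corresponding differences $u_a-u_{a'}$. Thus the left side of (7) is at most

$$\ell\sum_{[a,a')\subseteq[t_0,\bar T]}\|u_a-u_{a'}\|_{G_a}^2\le R\ell\sum_{[a,a')\subseteq[t_0,\bar T]}(f_a-f_{a'})\le R\ell^2f_{t_0},$$

where the sums are over dyadic intervals. This proves (7).

Let $\mathcal L_{ts}=g_t^\top H_t^{-1}g_s$ for $s\le t$, and zero otherwise. Since $\hat w=\mathcal Le$, we have $I-F=(I+\mathcal L)^{-1}$ and $F=(I-F)\mathcal L$. Lemma 5 gives $\|Fw\|\le\|\mathcal Lw\|$.

Next, $(\mathcal Lw)_t=g_t^\top H_t^{-1}A_t^\top w$. Split $[1,t]$ into dyadic intervals and apply (7):

$$\|\mathcal Lw\|^2\le\ell\sum_J\sum_{t\ge\max J}(g_t^\top H_t^{-1}A_J^\top w)^2\le R\ell^3\,\mathcal V(H;w).$$

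Summing over the columns of $W$ proves the lemma. □

*Proof of Lemma 7.* Write $H=D+S=\sum_{i=1}^{p+\tau}h_ih_i^\top$. Choose $h_1,\dots,h_p$ to be scaled orthogonal eigenvectors of $D$, each supported on one block. By the Cauchy–Binet formula,

$$\det(H)\,y^\top H^{-1}y=\det(H+yy^\top)-\det H=\sum_{|\mathcal S|=p-1}\det[h_{\mathcal S},y]^2 .$$

Each determinant on the right equals $c_{\mathcal S}^\top y$ for a vector $c_{\mathcal S}$ orthogonal to all $h_i$ with $i\in\mathcal S$. The set $\mathcal S$ omits only $\tau+1$ indices. So $c_{\mathcal S}$ lies in the span of at most $\tau+1$ of the vectors $h_1,\dots,h_p$. □

*Proof of Lemma 8 (I).* Suppose the layer does not abort. The steps $\alpha$ for an interval $J$ sum to one, and every matrix used in them is at most $H_J$. Consequently

$$\mathcal V(H;W\Pi)\le\mathcal E<\varphi.$$

By Lemma 6 and the choice of $\varphi$, it suffices to prove $\mathcal V(H;W)\le4\varphi$. Because $H$ depends on $\Pi$, we need a bound that is uniform over its possible values.

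*Case (a).* Fix $J$ and a set of at most $\tau+1$ blocks. As $c$ ranges over vectors supported there, $W^\top A_Jc$ ranges over a fixed subspace of dimension at most $b(\tau+1)$. There are at most $2T(p+1)^{\tau+1}$ choices. Fact 10 and a union bound show that, with high probability,

$$\|W^\top A_Jc\|^2\le2\|\Pi^\top W^\top A_Jc\|^2$$

for all such $J$ and $c$. By (4) and Lemma 7, each $H_J^{-1}$ is a sum of terms $cc^\top$ of this kind. Summing gives $\mathcal V(H;W)\le2\mathcal V(H;W\Pi)\le2\varphi$.

*Case (b).* At the end of each round, round every $v_j$ down to a number $2^i/N$. The resulting matrices satisfy $P_t/R\preceq\bar H_t\preceq H_t\preceq2\bar H_t$. The rounded trajectory is determined by at most $N\ell$ crossing times. It thus has at most $(T+1)^{N\ell}\le e^{N\ell^2}$ possible values.

For a fixed trajectory, stack the matrices $\bar H_J^{-1/2}A_J^\top W$ vertically into one matrix $X$. By (5), $\|X\|^2\le R\ell$. Apply Fact 11 with $\nu=3N\ell^2$ and take a union bound. With high probability,

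$$\mathcal V(H;W)\le\mathcal V(\bar H;W)\le\tfrac43\big(\mathcal V(\bar H;W\Pi)+4R\ell\nu/m\big)\le\tfrac43(2\varphi+\varphi)=4\varphi.$$

The last inequality uses $\varphi>144R\ell^2k$ and the choice of $m$. □

*Proof of Lemma 8 (II).* Let $x^*$ attain $\Delta_k(G_{T'})$, and take $Q$ from Proposition 1. Define the comparison matrices

$$H_t^\circ=P_t/R+\Lambda\Phi(x^*).$$

*The comparison matrices have small $\mathcal V$.* Split $A=QA+(I-Q)A$. By (5), applied to $(I-Q)A$ in place of $A$, the second part has $\mathcal V$-value at most $\ell n/\Lambda$.

Let $a_t^\top$ be the rows of $QA$. Put $\Gamma_t=\sum_{s\le t}a_sa_s^\top$ and $\mu_0=8^{-\ell}T$. We have $\Gamma_t\preceq2G_t+2\Phi(x^*)$. Validity and (4) then give $\Gamma_t+\mu_0I\preceq3RH_t^\circ$. Also,

$$a_t^\top(\Gamma_t+\mu_0I)^{-1}a_t=1-\frac{\det(\Gamma_{t-1}+\mu_0I)}{\det(\Gamma_t+\mu_0I)}\le\ln\frac{\det(\Gamma_t+\mu_0I)}{\det(\Gamma_{t-1}+\mu_0I)} .$$

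Since $\Gamma_{T'}$ has rank at most $k$ and norm at most $T$, these terms sum to at most $k\ln(1+8^\ell)\le3k\ell$. Using $\|W\|\le1$ and monotonicity of $H^\circ$, the $\mathcal V$-value of $QA$ is at most

$$\sum_J\sum_{t\in J}a_t^\top(H_t^\circ)^{-1}a_t\le9R\ell^2k .$$

Together these bounds give

$$\mathcal V(H^\circ;W)\le2\ell n/\Lambda+18R\ell^2k\le\varphi/4.$$

The matrices $H^\circ$ do not depend on $\Pi$. By Fact 11, with high probability $\mathcal V(H^\circ;W\Pi)\le\varphi/2$.

*The updates compete with the comparison matrices.* Stop after any iteration, including one that aborts. Let $\bar v$ be the current weights, and put $s_j=\sum\alpha\sigma_j$, summed over the iterations so far.

If an iteration increases $v_j$ by $\delta\le v_j$, then

$$\alpha\sigma_j=\frac\varphi B\,\frac{\delta}{v_j}\,v_j^{1-1/r}\le\frac\varphi B\,\bar v_j^{\,1-1/r}\log_2\Big(1+\frac\delta{v_j}\Big).$$

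These logarithms sum to at most $\log_2(2N)\le\ell$. Hölder's inequality and (2) therefore give

$$\Lambda\sum_jx_j^*s_j\le\frac{\Lambda\varphi\ell}{B}\cdot2\|x^*\|_r\le\frac\varphi4 .$$

In every iteration, $2\langle U,Y\rangle\le\langle Y,(H_J^\circ)^{-1}Y\rangle+\langle U,H_J^\circ U\rangle$ and $\langle U,P_JU\rangle/R\le\langle U,Y\rangle$. Multiply by $\alpha$ and sum:

$$2\mathcal E\le\mathcal V(H^\circ;W\Pi)+\mathcal E+\Lambda\sum_jx_j^*s_j .$$

Hence $\mathcal E\le3\varphi/4$, so the layer cannot abort. □

*Proof of Lemma 9.* Apply Lemma 8 successively to the at most $\ell$ layers, increasing the constant in $m$ to absorb this union bound. Their products are contractions by Lemma 5. If $\Delta\ge\Delta_k(G_{T'})$, no layer aborts. If no layer aborts, the final product satisfies $\|W\|_F^2\le n_0$.

By Facts 10 and 11, with high probability,

$$\|EE^\top-WW^\top\|\le\tfrac1{16},\qquad\|E\|_F^2\le2n_0 .$$

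Let $\Xi_t=\sum\xi\xi^\top$, summed over all columns offered for sampling by time $t$. The dyadic decomposition of $[1,t]$ gives $2A_t^\top EE^\top A_t\preceq\Xi_t$. Also, $I\preceq2(I-W)(I-W)^\top+2WW^\top$. Lemma 5 now yields

$$G_t\preceq\frac{2\ell}RP_t+\Phi(z_t)+\Xi_t+\tfrac18G_t\preceq\tfrac14P_t+\Phi(z_t)+\Xi_t. \tag{8}$$

Furthermore, using (5) for the second bound,

$$\Xi_t\preceq2\ell^2\|E\|^2G_t\preceq3\ell^2G_t,\qquad\sum_\xi\xi^\top P_J^{-1}\xi=2\ell\,\mathcal V(P;E)\le4\ell^2n_0. \tag{9}$$

Condition on $E$. By (9) and the scalar Chernoff bound, with high probability at most $\tau_0$ columns are kept.

For fixed $t$, the matrix $\Sigma_t/2+P_t/4$ has mean $\Xi_t+P_t/4$. Each summand with $0<\pi_\xi<1$ satisfies

$$\xi\xi^\top/\pi_\xi\preceq P_J/(C\ell)\preceq P_t/(C\ell).$$

The deterministic summands can be split into equally small pieces. Fact 12 and a union bound over $t$ give

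$$\tfrac12(\Xi_t+P_t/4)\preceq\Sigma_t/2+P_t/4\preceq\tfrac32(\Xi_t+P_t/4).$$

Thus $\Xi_t\preceq\Sigma_t+P_t/4$ and $\Sigma_t\preceq3\Xi_t+P_t/4$. The first inequality and (8) give $G_t\preceq P_t'$. The second and (9) give the upper bound on $P_t'$. □

*Proof of Proposition 1.* If $A^\top A\preceq\Phi(x)+L$, the map $(\Phi(x)^{1/2}u,L^{1/2}u)\mapsto Au$ is well defined and extends to a contraction. So $A=X_1\Phi(x)^{1/2}+X_2L^{1/2}$ with $\|X_1\|\le1$. Let $Q$ project onto the range of $X_2L^{1/2}$. Then $A^\top(I-Q)A\preceq\Phi(x)$, which also gives $d_k^2\le\Delta_k$.

Conversely, let $Q$ project onto the range of an optimal $A'$, and put $G'=A^\top(I-Q)A$. Then $u^\top G'u\le d_k^2\|u\|_K^2$, and $G_T-G'$ is positive semidefinite of rank at most $k$. Strict feasibility and conic duality give

$$\Delta_k(G_T)\le\Delta_0(G')=\max\big\{\langle G',X\rangle:\ X\succeq0,\ \|(\langle M_j,X\rangle)_j\|_{r^*}\le1\big\}.$$

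For feasible $X$, draw $u\sim\mathcal N(0,X)$. Put $\zeta_j=u^\top M_ju/\langle M_j,X\rangle$, with $\zeta_j=0$ if the denominator vanishes. Each nonzero $\zeta_j$ is a convex combination of $\chi_1^2$ variables, so $\mathbb Ee^{\zeta_j/4}\le\sqrt2$. Hence

$$\langle G',X\rangle\le d_k^2\,\mathbb E\|u\|_K^2\le d_k^2\,\mathbb E\max_j\zeta_j\le4\ln(2N)\,d_k^2.\qquad\square$$

*Proof of Corollary 3.* Put $D=\Phi(x_T)\succ0$. Let $Z$ be the $D$-orthogonal projector whose kernel is $\ker S_T$. It has the same rank as $S_T$. Theorem 2 and Proposition 1 give

$$\|A(I-Z)u\|^2\le\|(I-Z)u\|_D^2\le\|u\|_D^2\le C\ell^8(d_k^2+\mu)\|u\|_K^2 .$$

During the pass, also maintain $\Pi^\top A$ and $\Pi^\top y$ for an independent Gaussian projection with $\lceil C\ell^{12}k/\varepsilon^2\rceil$ columns. By Fact 10, with probability at least $1-\gamma$ it preserves norms within a factor $1\pm\varepsilon$ on the span of $y$ and the columns of $AZ$. Set $\hat A=\Pi^\top AZ$ and $\hat y=\Pi^\top y$, and apply the triangle inequality. □

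*Proof of Corollary 4.* Put $H_t=(I+\hat G_t)^{1/2}$ and $H_0=I$. Operator monotonicity of the square root shows that $H_t$ is nondecreasing and that $H_{t-1}\succeq G_t^{1/2}$. Each subgradient is $g_t$ times a scalar in $[-1,1]$. Fact 13 therefore bounds the regret by $u^\top H_Tu/(2\eta)+\eta\operatorname{tr}G_T^{1/2}$.

Finally, $u^\top H_Tu\le\|u\|\,\|u\|_{I+\hat G_T}$ and $\hat G_T\preceq2\Phi(x_T)+C\ell^3G_T$. Apply Theorem 2 and Proposition 1. □

## D Supporting Results

In Facts 10 and 11, $X$ is a fixed matrix, $\nu\ge1$, and $\Pi$ has $m$ columns with independent $\mathcal N(0,1/m)$ entries.

**Fact 10** (from [16, Corollary 2]). *If $\|X\|\le1$, $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-2}(\|X\|_F^2+\nu)$, then $\|X\Pi\Pi^\top X^\top-XX^\top\|\le\varepsilon$ with probability at least $1-e^{-\nu}$.* Taking $X$ to be an orthogonal projector gives a subspace embedding.

**Fact 11** (from [17, Lemma 1]). *With probability at least $1-e^{-\nu}$, we have $\|X\Pi\|_F^2\ge\frac34\|X\|_F^2-4\|X\|^2\nu/m$. With probability at least $1-e^{-m/8}$, we have $\|X\Pi\|_F^2\le2\|X\|_F^2$.*

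**Fact 12** (from [18, Theorem 1.1]). *Let $X_i$ be independent $p\times p$ matrices with $\sum_i\mathbb EX_i=M\succ0$ and $0\preceq X_i\preceq\rho M$. Then $\frac12M\preceq\sum_iX_i\preceq\frac32M$ with probability at least $1-2pe^{-1/(12\rho)}$.*

**Fact 13** (from [2, Proposition 2 and Lemma 10]). *For nondecreasing $H_t\succ0$ and subgradients $\nabla_t$, the iterates $\beta_{t+1}=-\eta H_t^{-1}\sum_{s\le t}\nabla_s$ have regret against $u$ at most*

$$\frac{u^\top H_Tu}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2_{H_{t-1}^{-1}}.$$

*Moreover, $\sum_tg_t^\top(G_t^{1/2})^\dagger g_t\le2\operatorname{tr}G_T^{1/2}$.*
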